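\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\LSD}{\mathrm{LSD}_{\beta,\gamma}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\toP}{\xrightarrow{P}}
\newcommand{\toD}{\xrightarrow{D}}

\title{The Minimum Logarithmic Super Divergence Estimator:\\
A Short Proof of Its Asymptotic Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Maji, Ghosh and Basu (2014a) says that, in discrete
models, the minimum logarithmic super divergence (LSD) estimating equation
has a consistent and asymptotically normal sequence of roots. We give a short
proof based on a moment estimate for a single cell and a contraction. Let $A$
be the power to which the divergence raises the data. The original
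assumptions suffice when $0<A\le1$ or the support is finite. For $A>1$ on an
infinite support the theorem is in general false as stated, as we show by an
example. There we add a summability condition, which is implied by a bound
that the original proof takes for granted.
\end{abstract}

\section{Introduction}

Large sample theory for robust minimum divergence estimation goes back to
Beran (1977). Simpson (1987) treated the Hellinger distance for count data,
Lindsay (1994) treated general disparities in discrete models, and
Kuchibhotla and Basu (2017) passed from roots of the disparity estimating
equation to the minimizer itself. Ghosh (2015) adapted Lindsay's method to the
$S$-divergence. Maji, Ghosh and Basu (2014a, Theorem 5) adapted it to the
logarithmic super divergence (LSD), and theirs is the theorem considered here.
The most recent version known to us is due to Roy et al.\ (2026, Corollary 2).
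It covers a larger family and builds on the assumptions and lemmas of Ghosh
(2015).

The existing method has three stages. A chain of four lemmas linearizes the
estimating function by comparison with Hellinger residuals. Consistency comes
from a third order expansion of the empirical divergence on a small sphere, as
in Lehmann (1983). A further expansion gives the normal limit. We divide the
relative frequencies by the true density instead of the model density, so that
the random factor in each cell is free of the parameter. One lemma then
controls the estimating function and, uniformly, its first derivative. One
contraction gives the root, its rate and its limit law together. No Hellinger
residuals and no third derivatives of the empirical divergence are needed. Two
ingredients are borrowed. Summing binomial moment bounds over the cells by
dominated convergence is taken from Lindsay (1994). Obtaining a unique root
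from uniform convergence of the derivative is the idea of Foutz (1977), who
applied the inverse function theorem to likelihood equations.

The statement also needs a correction. In the notation of Section
\ref{sec:lsd}, it is false on infinite supports whenever
$A>\max\{3/2,1+\beta\}$. We prove it under the original assumptions for
$0<A\le1$ and for finite supports, and under one more assumption for $A>1$.
We do not settle whether that assumption can be dropped for
$1<A\le\max\{3/2,1+\beta\}$.

Section \ref{sec:lsd} recalls the divergence and its estimating equation, and
Section \ref{sec:main} contains the whole proof. Section \ref{sec:ex} treats
the geometric and Poisson models and gives the counterexample. Section
\ref{sec:concl} concludes. The Appendix compares the added assumption with the
earlier ones.

\section{The Logarithmic Super Divergence}\label{sec:lsd}

For $\beta\ge0$ and real $\gamma$, put $A=1+\gamma(1-\beta)$ and
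$B=1+\beta-A$. The LSD of Maji, Ghosh and Basu (2014b) between densities $h$
and $f$ on a countable set $\X$ is
\[
\LSD(h,f)=\frac1A\log\sum f^{1+\beta}-\frac{1+\beta}{AB}\log\sum h^Af^B
+\frac1B\log\sum h^{1+\beta},
\]
understood as a limit when $B=0$. Unmarked sums run over $x\in\X$, and we
usually omit the argument $x$. The case $\beta=0$ gives multiples of the
divergences of R\'enyi (1961), and $\gamma=0$ gives the family of Jones et
al.\ (2001).

\subsection{Estimating Equation}

Let $\{f_\theta:\theta\in\Theta\subseteq\mathbb R^p\}$ be the model, with
score $u_\theta=\nabla\log f_\theta$, and put
\[
b(\theta)=\sum f_\theta^{1+\beta},\qquad
a(\theta)=\sum f_\theta^{1+\beta}u_\theta,\qquad
w_\theta=b(\theta)u_\theta-a(\theta).
\]
Then $\sum f_\theta^{1+\beta}w_\theta=0$, and
\begin{equation}\label{eq:grad}
\nabla\LSD(h,f_\theta)=-\frac{1+\beta}{A}\,
\frac{\sum h^Af_\theta^Bw_\theta}{b(\theta)\sum h^Af_\theta^B}.
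\end{equation}
Let $X_1,\dots,X_n$ be independent with density $g$, and let $r_n$ be their
relative frequencies. The estimating equation is
\begin{equation}\label{eq:est}
\Psi_n(\theta):=\sum r_n^Af_\theta^Bw_\theta=0.
\end{equation}
If $A<0$, every empty cell makes $r_n^A$ infinite, so (\ref{eq:est}) has no
meaning on an infinite support. The value $A=0$ is excluded by Assumption 4
below. We therefore take $A>0$ unless $\X$ is finite.

\section{Asymptotic Properties in Discrete Models}\label{sec:main}

Put $\rho_n=r_n/g$ and
$\psi_\theta=(g/f_\theta)^{A-1}f_\theta^\beta w_\theta$. The estimating
function and its population version become
\[
\Psi_n(\theta)=\sum g\,\rho_n^A\,\psi_\theta,\qquad
\Psi(\theta)=\sum g\,\psi_\theta .
\]
Let $\theta^g$ minimize $\LSD(g,f_\theta)$, and define
\[
J_g=-\nabla\Psi(\theta^g),\qquad
V_g=\mathrm{Var}_g\big[A\,\psi_{\theta^g}(X)\big].
\]
These are the matrices of Maji, Ghosh and Basu (2014a). Indeed, with their
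$K(\delta)=\delta^A-1$ we have
$A\psi_\theta=K'(g/f_\theta)f_\theta^\beta w_\theta$ and
$\Psi(\theta)=\sum K(g/f_\theta)f_\theta^{1+\beta}w_\theta$, and
differentiating the three factors in this sum gives the three terms of their
$J_g$.

We write $|\cdot|$ for Euclidean and operator norms, and $C$ for constants
that do not depend on $n$, $x$ or $\theta$. The original assumptions, in this
notation, are the following.
\begin{enumerate}
\item The model is identifiable.
\item The density $g$ and all the $f_\theta$ have support $\X$.
\item Each $f_\theta(x)$ is three times differentiable on an open set
$\omega\subseteq\Theta$ containing $\theta^g$.
\item $(1+\beta)J_g/A$ is positive definite.
\item $\sum g^{1/2}f_\theta^\beta
\big(|u_\theta|+|w_\theta|+|u_\theta|^2+|\nabla u_\theta|\big)$ is bounded on
$\omega$.
\item $f_\theta^\beta\big(|\nabla^2u_\theta|+|\nabla u_\theta||u_\theta|
+|u_\theta|^3\big)\le M(x)$ on $\omega$, where $\sum gM<\infty$ and
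$\sup_\omega\sum f_\theta M<\infty$.
\item $(g/f_\theta)^{A-1}\le C$ on $\X\times\omega$.
\end{enumerate}
Fix a closed ball $U\subset\omega$ centred at $\theta^g$, as small as we
please, and put $L(x)=\sup_U|\nabla\psi_\theta(x)|$. The added assumption is
void for $A\le1$ and automatic for finite $\X$.
\begin{enumerate}
\item[8.] If $A>1$, then $\sum(gL)^{1/A}<\infty$ and
$\sum\big(g^{1/2}|\psi_{\theta^g}|\big)^{2/(2A-1)}<\infty$.
\end{enumerate}

The first lemma concerns only the data. In it, $s=q=1$ when $A\le1$.

\begin{lemma}\label{lem:cell}
Let $A>0$, $s=\max\{A,1\}$, $t=\max\{A,3/2\}$ and $q=2/(2t-1)$. Let $h\ge0$ be
a function on $\X$.
\begin{enumerate}
\item If $\sum(gh)^{1/s}<\infty$, then $\sum gh\,|\rho_n^A-1|\toP0$.
\item If $\sum(g^{1/2}h)^q<\infty$, then
$\sum\sqrt n\,gh\,|\rho_n^A-1-A(\rho_n-1)|\toP0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In either part call the summand $Y_n(x)$. It is enough to show that
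$Y_n(x)\toP0$ for each $x$, and that $\sup_nE[Y_n(x)^v]$ is summable for some
$v\in(0,1]$. For then $\min\{1,y\}\le y^v$ and dominated convergence give
\[
E\min\Big\{1,\sum Y_n\Big\}\le\sum E\min\{1,Y_n\}\to0 .
\]
Fix $x$ and put $d=|\rho_n-1|$. Since $nr_n$ is binomial, we have $E\rho_n=1$,
$Ed\le2$ and $Ed^2\le1/(ng)$. In particular $d=O_p(n^{-1/2})$.

In part 1, $Y_n\toP0$ by continuity, and $|\rho_n^A-1|\le(1+\rho_n)^s$ gives
$E[Y_n^{1/s}]\le2(gh)^{1/s}$.

In part 2, the remainder $|\rho_n^A-1-A(\rho_n-1)|$ is $O(d^2)$ as $d\to0$, so
$Y_n\toP0$. It is also at most $C(d+d^t)$ for all values of $\rho_n$. Since
$q\le1$ and $tq=1+q/2$, H\"older's inequality gives
\[
E(d+d^t)^q\le Ed^q+Ed^{1+q/2}
\le\big\{1+(Ed)^{1-q/2}\big\}(Ed^2)^{q/2}\le3(ng)^{-q/2}.
\]
Hence $E[Y_n^q]\le C(g^{1/2}h)^q$.
\end{proof}

The second lemma is deterministic. It justifies the termwise differentiations
made above.

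\begin{lemma}\label{lem:smooth}
Under Assumptions 1--7, the functions $\psi_\theta(x)$ and $\Psi$ are
continuously differentiable on $U$, with $\nabla\Psi=\sum g\nabla\psi_\theta$.
Moreover $\sum gL<\infty$ and $\Psi(\theta^g)=0$.
\end{lemma}

\begin{proof}
The partial sums of $b$ lie in $[0,1]$. Their third derivatives are uniformly
bounded on $U$, because $|\nabla^3f_\theta^{1+\beta}|\le Cf_\theta M$. By
Taylor's formula so are their first and second derivatives, and by the
Arzel\`a--Ascoli theorem the partial sums converge in $C^2(U)$. Thus $b$ and
$a=\nabla b/(1+\beta)$ are continuously differentiable, and on $U$
\begin{equation}\label{eq:env}
|\psi_\theta|+|\nabla\psi_\theta|\le C(g/f_\theta)^{A-1}N\le CN,\qquad
N:=\sup_Uf_\theta^\beta\big(1+|u_\theta|^2+|\nabla u_\theta|\big).
\end{equation}
Assumption 6 gives $f_\theta^\beta(1+|u_\theta|^2)\le2+M$ and
$|\nabla(f_\theta^\beta\nabla u_\theta)|\le CM$. Therefore
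$N\le2+CM+f_{\theta^g}^\beta|\nabla u_{\theta^g}|$, and $\sum gN<\infty$ by
Assumptions 5 and 6. So $\sum gL<\infty$, and the series $\Psi$ and
$\sum g^Af_\theta^B$, with their differentiated series, are dominated by
$CgN$. In particular (\ref{eq:grad}) holds for $h=g$, and at the interior
minimum $\theta^g$ it gives $\Psi(\theta^g)=0$.
\end{proof}

\begin{theorem}\label{th:main}
Let $A>0$ and let Assumptions 1--7 hold, together with Assumption 8 if $A>1$.
There is a fixed ball about $\theta^g$ in which, with probability tending to
one, equation (\ref{eq:est}) has exactly one root $\theta_n$. This root is
consistent, and
\[
\sqrt n\,(\theta_n-\theta^g)\toD N_p\big(0,J_g^{-1}V_gJ_g^{-1}\big).
\]
If $\X$ is finite, the same holds for every $A\ne0$ under Assumptions 1--7.
\end{theorem}

\begin{proof}
Part 1 of Lemma \ref{lem:cell} applies to $h=L$, by Lemma \ref{lem:smooth} if
$A\le1$ and by Assumption 8 otherwise. Hence
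\begin{equation}\label{eq:unif}
\sup_U|\nabla\Psi_n-\nabla\Psi|\le\sum gL\,|\rho_n^A-1|\toP0 .
\end{equation}
Part 2 applies to $h=|\psi_{\theta^g}|$, by Assumptions 5 and 7 if $A\le3/2$
and by Assumption 8 otherwise. Also $\sum g\psi_{\theta^g}=0$ and
$\sum g|\psi_{\theta^g}|^2\le(\sum g^{1/2}|\psi_{\theta^g}|)^2<\infty$. With
the central limit theorem we get
\begin{equation}\label{eq:clt}
\sqrt n\,\Psi_n(\theta^g)
=\frac A{\sqrt n}\sum_{i=1}^n\psi_{\theta^g}(X_i)+o_p(1)\toD N_p(0,V_g).
\end{equation}
If $\X$ is finite, no cell is empty with probability tending to one, and Lemma
\ref{lem:cell} needs only the convergence of each summand. So (\ref{eq:unif})
and (\ref{eq:clt}) then hold for every $A\neq0$.

The roots of (\ref{eq:est}) are the fixed points of the map
\[
T_n(\theta)=\theta+J_g^{-1}\Psi_n(\theta),\qquad\text{for which}\qquad
\nabla T_n(\theta)=J_g^{-1}\{\nabla\Psi_n(\theta)-\nabla\Psi(\theta^g)\}.
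\]
Shrink $U$ until $|J_g^{-1}\{\nabla\Psi(\theta)-\nabla\Psi(\theta^g)\}|\le1/4$
on it. By (\ref{eq:unif}) and (\ref{eq:clt}), with probability tending to one,
$|\nabla T_n|\le1/2$ on $U$ and $T_n$ moves $\theta^g$ by less than half the
radius of $U$. Then $T_n$ is a contraction of $U$ into itself, and it has
exactly one fixed point $\theta_n$ there. If $\kappa_n$ is the maximum of
$|\nabla T_n|$ on the segment from $\theta^g$ to $\theta_n$, then
\begin{equation}\label{eq:fix}
\big|\theta_n-\theta^g-J_g^{-1}\Psi_n(\theta^g)\big|
=|T_n(\theta_n)-T_n(\theta^g)|\le\kappa_n|\theta_n-\theta^g| .
\end{equation}
As $\kappa_n\le1/2$, this gives
$|\theta_n-\theta^g|\le2|J_g^{-1}\Psi_n(\theta^g)|=O_p(n^{-1/2})$. It follows
from (\ref{eq:unif}) and the continuity of $\nabla\Psi$ that $\kappa_n\toP0$.
So the right side of (\ref{eq:fix}) is $o_p(n^{-1/2})$, and (\ref{eq:clt})
finishes the proof.
\end{proof}

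By uniqueness, every consistent sequence of roots has this limit law. The root
is also a local minimizer of the divergence. Indeed, for small $U$, Assumption
4 and (\ref{eq:unif}) give $(\theta-\theta_n)^T\Psi_n(\theta)/A<0$ for all
$\theta\ne\theta_n$ in $U$, with probability tending to one. By
(\ref{eq:grad}), $\LSD(r_n,f_\theta)$ then increases within $U$ along each ray
from $\theta_n$.

\section{Examples}\label{sec:ex}

\subsection{The Geometric and Poisson Models}

Let $g=f_{\theta^g}$ in either model. The ratio $g/f_\theta$ is exponential in
$x$, increasing for $\theta$ on one side of $\theta^g$ and decreasing on the
other. So Assumption 7 fails unless $A=1$. The proof above still applies, since
that assumption served only to make certain series converge. Here $u_\theta$
and its derivatives are $O(1+x)$, so Assumption 6 holds. For any
$\varepsilon>0$ we have
$|\psi_\theta|+|\nabla\psi_\theta|\le Ce^{\varepsilon x}$ on a small enough
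$U$. As $g$ decays at least geometrically, all the required series converge.
Finally $\Psi(\theta^g)=0$ and
$J_g/A=\sum g^{1+\beta}w_{\theta^g}^2/b(\theta^g)>0$. The conclusion of Theorem
\ref{th:main} therefore holds in both models for every $A>0$.

\subsection{A Counterexample with a Heavy Tailed Model}\label{sec:counter}

Suppose $A>\max\{3/2,1+\beta\}$, so that $B<0$. We can then choose $\alpha$
with
\[
\max\Big\{\frac2{1+2\beta},\frac A{1+\beta}\Big\}<\alpha<\frac{2A-1}{1+2\beta},
\]
and necessarily $\alpha>1$. One such choice is $\beta=0.2$, $\gamma=1$,
$\alpha=7/4$. Let $p_k$ be proportional to $k^{-\alpha}$, with
$\sum_{k\ge1}p_k=1/2$. On the pairs $(k,\sigma)$ with $k\ge1$ and
$\sigma=\pm1$, put
\[
f_\theta(k,\sigma)=p_k(1+\sigma\theta),\qquad
\Theta=\omega=(-\tfrac12,\tfrac12),\qquad g=f_0 .
\]
The score, its derivatives and $g/f_\theta$ are bounded. Also
$\sum g^{1/2+\beta}<\infty$, $\theta^g=0$ and $J_g=Ab(0)^2$. Thus Assumptions
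1--7 hold. We show that there is no sequence of roots with $\sqrt n\,\theta_n$
bounded in probability.

Put $S_\sigma=\sum_kr_n(k,\sigma)^Ap_k^B$. Since $w_\theta$ is nonzero, depends
only on $\sigma$ and satisfies $\sum f_\theta^{1+\beta}w_\theta=0$, equation
(\ref{eq:est}) reads
\[
S_+(1+\theta)^{-A}=S_-(1-\theta)^{-A}.
\]
As $\alpha(1+\beta)>A$, part 1 of Lemma \ref{lem:cell} with $h=g^\beta$ gives
$S_\pm\toP b(0)/2$. So roots of order $O_p(n^{-1/2})$ would make
$Z_n=\sqrt n(S_+-S_-)$ bounded in probability.

Let $E_n$ be the event that exactly one observation has $k>n^{1/(\alpha-1)}$.
The expected number of such observations tends to some $\lambda\in(0,\infty)$,
so $P(E_n)\to\lambda e^{-\lambda}>0$. Reversing the sign $\sigma$ of that
observation is a probability preserving involution of $E_n$. It changes $Z_n$,
in absolute value, by
\[
2n^{1/2-A}p_k^B\ge2cn^\eta,\qquad
\eta=\frac{2A-1-\alpha(1+2\beta)}{2(\alpha-1)}>0,
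\]
for a constant $c>0$. Hence $P(|Z_n|\ge cn^\eta)\ge P(E_n)/2$, and $Z_n$ is not
bounded in probability.

For $\alpha>(2A-1)/(1+2\beta)$ the same model satisfies Assumption 8. So the
exponent $2/(2A-1)$ in that assumption is sharp for these tuning parameters.

\section{Conclusion}\label{sec:concl}

Once the relative frequencies are measured against the true density, the
consistency and asymptotic normality of the minimum LSD estimator follow from
two binomial moments and a contraction. The original assumptions are enough for
$0<A\le1$. For large $A$ a single observation in a rare cell can outweigh the
normal fluctuations, and a tail condition has to be added.

\section*{Appendix}

Let $A>1$. We record two ways in which Assumption 8 follows from the
conditions of the earlier work. Neither is used in the proof of Theorem
\ref{th:main}. For $A\le3/2$ the second series in Assumption 8 always
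converges, by Assumptions 5 and 7.

\paragraph{The bound used in the original proof.}
The Appendix of Maji, Ghosh and Basu (2014a) infers from the strong law that
$K'$ is bounded between $r_n/f_\theta$ and $g/f_\theta$, uniformly in $x$. This
is asserted at $\theta^g$. The treatment of the cubic term, written out in
Ghosh (2015), uses it at nearby $\theta$ too. The bound does not follow from
Assumptions 1--7, but suppose it holds on $U$, almost surely for all large $n$.
Put $D=\sup_U1/f_\theta$. Since $r_n(X_n)\ge1/n$, the sequence $D(X_n)/n$ is
almost surely bounded, and the second Borel--Cantelli lemma gives
$\sum gD<\infty$. By (\ref{eq:env}),
\[
(gL)^{1/A}\le C(gD)^{1-1/A}(gN)^{1/A}\le C(gD+gN).
\]
For $A>3/2$ and $q=2/(2A-1)$ we have $(A-1)q\ge1-q$. As $gD$ is bounded, we get
in the same way
\[
\big(g^{1/2}|\psi_{\theta^g}|\big)^q
\le C\big(gD+g^{1/2}f_{\theta^g}^\beta|w_{\theta^g}|\big).
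\]
Both right sides are summable. So Assumption 8 holds whenever the bound
behind the original proof does.

\paragraph{A termwise form of Assumption 5.}
Let $A\le3/2$, and suppose that Assumption 5 holds with the supremum over
$\theta\in U$ taken inside the sum. In
\[
\nabla\psi_\theta=(g/f_\theta)^{A-1}f_\theta^\beta
\big(Bw_\theta u_\theta^T+b\nabla u_\theta+u_\theta\nabla b^T-\nabla a\big)
\]
every term but the last is covered directly by this hypothesis and Assumption
7. The last term vanishes if $a\equiv0$ on $U$. Otherwise take $\theta_1\in U$
with $a(\theta_1)\ne0$. From $a=bu-w$ we get
$f_{\theta_1}^\beta\le Cf_{\theta_1}^\beta(|u_{\theta_1}|+|w_{\theta_1}|)$, and
the mean value theorem gives
$\sup_Uf_\theta^\beta\le f_{\theta_1}^\beta+C\sup_Uf_\theta^\beta|u_\theta|$.
So $\sum g^{1/2}L<\infty$ in either case. Assumption 8 follows, because
\[
(gL)^{1/A}=(g^{1/2}L)^{1/A}\big(g^{1/(2A-2)}\big)^{1-1/A}\le g^{1/2}L+g .
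\]

\end{document}
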